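# A Short Proof of the Floodsub Refinement Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floodsub is a peer-to-peer publish/subscribe protocol in which messages spread from neighbor to neighbor while peers come, go and change their subscriptions. Kumar and Manolios proved in ACL2s that their model of it, Floodnet, is on its good states a simulation refinement of Broadcastnet, a specification with atomic and possibly partial broadcasts. We give a short proof of this theorem, with the same refinement map, list representations and witness functions. The proof reads a forwarding step backwards: the abstract state before the step is the abstract state after it, with the forwarded message erased. This identity holds whether or not the message has finished propagating. The proof is not mechanized. For the few helper functions that their paper describes only in prose, we state the reading we use.

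## 1 Introduction

In a publish/subscribe system, peers publish messages under topics and subscribe to the topics they want to hear about. Floodsub provides this service without a central server. A peer holding an unprocessed message passes it to its subscribed neighbors, which later do the same. One publication therefore takes many steps, and the network may change between them.

Kumar and Manolios [4] model Floodsub by a transition system, *Floodnet*, and specify it by another, *Broadcastnet*, in which a message reaches all its recipients in one step. Their main theorem is that Floodnet, restricted to states satisfying two invariants, is a simulation refinement of Broadcastnet. Their refinement map $f$ hides every message that is still pending at some peer.

The difficult transition is forwarding. Most hops of a message $m$ are invisible under $f$, but the last hop reveals $m$ at every peer that has seen it. The proof in [4] separates these situations, and in the second it constructs a matching broadcast from the old abstract state. We start from the new abstract state instead. Every step from $s$ to $u$ that forwards $m$ satisfies

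$$f(s)=f(u)-m,$$

where "$-m$" erases $m$ from all lists of seen messages. When these lists are ordered, Broadcastnet can undo any such erasure in one step.

Our contributions are (1) a complete proof of the refinement theorem from this identity and three elementary facts about lists, and (2) the observation that matching a step needs only one of the two invariants, and nothing about the choice of recipients. The models, the refinement map and the theorem are due to Kumar and Manolios. Where [4] describes a helper function without printing it, Section 2 states how we read the description.

**Paper Outline.** Section 2 recalls the models and Section 3 states the theorem. Section 4 contains the proof. Section 5 compares it with earlier work, and Section 6 concludes.

## 2 Model Descriptions

We put the definitions of [4] in mathematical notation. A *peer* is a natural number. A *message* is a record with a payload, a topic and an originating peer. A *state* is a finite map from peers to records, stored as a list of entries with strictly increasing keys.

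The models compare lists by equality, so we do not identify lists with sets. For a list $x$ and a set or list $X$, let $x-X$ be $x$ with all occurrences of members of $X$ deleted (`set-difference-equal`). We abbreviate $x-\{m\}$ to $x-m$.

A list is *ordered* if it is strictly increasing in ACL2's total order $\prec$. The function $\mathrm{ins}(m,x)$ (`insert-unique`) looks for the first element $e$ of $x$ with $m\preceq e$. It returns $x$ if $e=m$, inserts $m$ before $e$ if $m\prec e$, and appends $m$ if there is no such $e$. We use three facts:

$$(x-X)-Y=x-(X\cup Y), \tag{1}$$

$$\mathrm{ins}(m,x)-m=x-m, \tag{2}$$

$$\mathrm{ins}(m,\,x-m)=x\quad\text{if $x$ is ordered and } m\in x. \tag{3}$$

The first two are immediate and hold for all lists. For (3), the elements before $m$ in $x$ are smaller than $m$ and those after it are larger, so $\mathrm{ins}$ returns $m$ to its old position.

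### 2.1 Broadcastnet

A Broadcastnet record has two lists of topics, $\mathit{pubs}$ and $\mathit{subs}$, and a list of messages, $\mathit{seen}$. We write $x\oplus T$ and $x\ominus T$ for the results of adding the topics $T$ to a subscription list $x$ and of removing them from it. No property of these two operations is needed.

The transition relation recovers the parameters of a step from its two endpoints, using *witness functions*. Given states $w$ and $v$, remove their longest common prefix of entries. Let $(p,a)$ and $(q,b)$ be the first remaining entries of $w$ and $v$, where these exist.

- $\mathrm{msg}(w,v)$ is the first element of $b.\mathit{seen}-a.\mathit{seen}$. It is defined if both entries exist and this list is nonempty (`br-mssg-witness`).
- $\mathrm{top}(w,v)$ is $(p,\ b.\mathit{subs}-a.\mathit{subs})$. It is defined if both entries exist, $p=q$, and this list is nonempty (`bn-topics-witness`).
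- $\mathrm{ent}(w,v)$ is $(q,b)$. It is defined if $(q,b)$ exists and either $(p,a)$ does not exist or $p\ne q$ (`bn-join-witness`).

We write $w\to_B v$ (`rel-step-bn`) if one of the following holds. A clause that mentions a witness requires it to be defined.

- **Skip.** $v=w$.
- **Broadcast.** The message $m=\mathrm{msg}(w,v)$ is in no seen list of $w$, and its origin is present and publishes its topic. The state $v$ results from applying $\mathrm{ins}(m,\cdot)$ to the seen lists of the origin and of the topic's subscribers.
- **Partial broadcast.** The message $m=\mathrm{msg}(w,v)$ is in no seen list of $w$, and $v=\mathrm{bp}(m,R,w)$, where $R$ lists in key order the peers that have seen $m$ in $v$.
- **Subscribe.** $\mathrm{top}(w,v)=(p,T)$, and $v$ is $w$ with the subscription list $x$ of $p$ replaced by $x\oplus T$.
- **Unsubscribe.** $\mathrm{top}(v,w)=(p,T)$, and $v$ is $w$ with the subscription list $x$ of $p$ replaced by $x\ominus T$.
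- **Join.** $\mathrm{ent}(w,v)=(p,b)$, the peer $p$ is absent from $w$, and $v$ is $w$ with the entry $p\mapsto(b.\mathit{pubs},b.\mathit{subs},[\,])$ added.
- **Leave.** $\mathrm{ent}(v,w)=(p,b)$, and $v$ is $w$ with the entry of $p$ removed.

The function $\mathrm{bp}$ (`broadcast-partial`) walks along $w$. Whenever the current key is the head of $R$, it applies $\mathrm{ins}(m,\cdot)$ to that peer's seen list and drops the head of $R$. So if $R$ is a subsequence of the keys of $w$, it inserts $m$ at exactly the peers in $R$.

### 2.2 Floodnet

A Floodnet record has two further fields. The list $\mathit{pending}$ holds unprocessed messages, and the map $\mathit{nsubs}$ sends each topic to the neighbors recorded as subscribing to it.

Every step $s\to_F u$ (`rel-step-fn`) has one of the forms below. We omit all changes to $\mathit{nsubs}$ and the guards we do not use. This can only enlarge the set of steps we must match. Everything else that is not mentioned stays unchanged.

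- **Skip.** Nothing changes.
- **Produce.** A message that is in no seen or pending list is added to the pending list of its origin.
- **Forward.** A peer with $m$ pending deletes $m$ from its pending list and applies $\mathrm{ins}(m,\cdot)$ to its seen list. Then $m$ is added to the pending lists of zero or more peers.
- **Subscribe.** One peer's subscription list changes from $x$ to $y$, where $y-x$ is nonempty and $y=x\oplus(y-x)$.
- **Unsubscribe.** One peer's subscription list changes from $x$ to $y$, where $x-y$ is nonempty and $y=x\ominus(x-y)$.
- **Join.** An absent peer is added, with empty seen and pending lists.
- **Leave.** A peer whose pending list is empty is removed.

The subscription and join clauses involve functions that [4, §2] describes in prose, and we read those descriptions as follows. The function `unsubscribe-bn` is `subscribe-bn` with removal in place of union. Floodnet's subscription steps are those of Broadcastnet, with the same list operations and topic witnesses, together with updates to $\mathit{nsubs}$. In a join, `new-joinee-st-fn` creates a record holding no messages, and `set-subs-sfn` changes only $\mathit{nsubs}$ fields.

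## 3 Correctness and the Refinement Theorem

For a Floodnet state $s$, let $P(s)$ be the set of messages pending at some peer. Let $\pi(s)$ be the Broadcastnet state obtained by dropping the fields $\mathit{pending}$ and $\mathit{nsubs}$. For a Broadcastnet state $w$, let $w-X$ be the result of replacing each seen list $x$ by $x-X$. The refinement map `f2b` of [4] is then

$$f(s)=\pi(s)-P(s).$$

For example, suppose that peer 1 produces $m$ and forwards it to peer 2, which has nobody to pass it to. After the first hop, peer 1 has seen $m$, but $f$ hides this because $m$ is pending at peer 2. When peer 2 processes $m$, the message appears under $f$ at both peers at once.

A state of either model is *ordered* if all its seen lists are. A Floodnet state is *good* if it is ordered and no peer occurs in its own $\mathit{nsubs}$ map.

The theorem concerns the union of the two state spaces. The record types differ, so the only state in both spaces is the empty state, which $f$ maps to itself. On the union we have:

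- $x\to y$ (`rel->`) if $x\to_B y$, or if $x$ and $y$ are good Floodnet states and $x\to_F y$;
- $x\sim y$ (`rel-B`, not a symmetric relation) if $x=y$, or if $x$ is a good Floodnet state and $y=f(x)$;
- the label $L(x)$, which is $x$ for a Broadcastnet state and $f(x)$ for a Floodnet state.

The refinement theorem consists of three well-founded simulation (WFS) conditions.

**Theorem** (Kumar and Manolios [4]). *For the models of Section 2, the following hold.*

- **WFS1.** *If $s$ is a good Floodnet state, then $s\sim f(s)$.*
- **WFS2.** *If $s\sim w$, then $L(s)=L(w)$.*
- **WFS3.** *If $s\sim w$ and $s\to u$, then there is a $v$ with $w\to v$ and $u\sim v$.*

## 4 Proof Organization

We first show that Broadcastnet can undo an erasure, then that $f$ maps steps to steps. The theorem follows from the second statement.

**Lemma 1.** *If $v$ is an ordered Broadcastnet state and $m$ is any message, then $v-m\to_B v$.*

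*Proof.* Put $w=v-m$, and let $R$ list in key order the peers that have seen $m$ in $v$. The states $w$ and $v$ have the same keys and differ exactly at the peers in $R$. If $R$ is empty, the step is a skip.

Otherwise, at the first peer of $R$ the two seen lists are $x-m$ and $x$, with $m\in x$. Hence $\mathrm{msg}(w,v)=m$. This message is in no seen list of $w$, and $\mathrm{bp}(m,R,w)=v$ by (3). The step is a partial broadcast. ∎

**Lemma 2.** *If $s\to_F u$ and $u$ is ordered, then $f(s)\to_B f(u)$.*

*Proof.* **Forwarding $m$.** The message $m$ is pending in $s$, and no other message enters or leaves a pending list. Thus $P(s)=P(u)\cup\{m\}$, whether or not $m\in P(u)$. By (2), $\pi(s)-m=\pi(u)-m$. By (1),

$$f(s)=(\pi(s)-m)-P(u)=(\pi(u)-m)-P(u)=f(u)-m.$$

Sublists of ordered lists are ordered, so $f(u)$ is ordered and Lemma 1 applies.

**Producing $m$.** Here $\pi(u)=\pi(s)$ and $P(u)=P(s)\cup\{m\}$. Since $m$ is in no seen list, erasing it has no effect. Thus $f(u)=f(s)$, which is a skip.

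**All other steps.** A skip is matched by a skip. In the remaining steps no pending list changes, and a peer that joins or leaves has nothing pending. Hence $P(u)=P(s)$. The states $w=f(s)$ and $v=f(u)$ are therefore obtained from $s$ and $u$ by applying the same function

$$a\mapsto(a.\mathit{pubs},\ a.\mathit{subs},\ a.\mathit{seen}-P(s))$$

to every record. We check that they satisfy the Broadcastnet clause with the same name as the Floodnet step.

If $p$ changes its subscription list from $x$ to $y$, then $w$ and $v$ differ in exactly that list. So $\mathrm{top}(w,v)=(p,y-x)$ for a subscription, and $\mathrm{top}(v,w)=(p,x-y)$ for an unsubscription. The equation for $y$ in the Floodnet clause is then the one Broadcastnet requires.

If $p$ joins or leaves, then one of $w,v$ is a concatenation $A\cdot C$ and the other is $A\cdot(p,b)\cdot C$. Keys are distinct, so $C$ is empty or begins with a key other than $p$. Hence $\mathrm{ent}$, applied to the shorter state and the longer one, returns $(p,b)$. This gives the leave clause. It also gives the join clause, since for a joining peer $b.\mathit{seen}=[\,]-P(s)=[\,]$. ∎

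*Proof of the Theorem.* WFS1 holds by the definition of $\sim$. For WFS2, either $w=s$, or $w=f(s)$ and both labels equal $f(s)$.

For WFS3, if $w=s$, take $v=u$. Otherwise $s$ is a good Floodnet state and $w=f(s)\ne s$. Then $s$ is nonempty, so it is not a Broadcastnet state, and $s\to u$ is a Floodnet step to a good state. Take $v=f(u)$. Lemma 2 gives $w\to v$, and WFS1 gives $u\sim v$. ∎

**What the proof uses.** Lemma 2 does not depend on $\mathit{nsubs}$, on the invariant about it, or on who forwards to whom. Floodnet steps also preserve orderedness, because $\mathrm{ins}$ does and new peers have seen nothing. So under any rule for choosing forwarders and recipients, $f$ maps every run from an ordered state to a Broadcastnet run, step for step. This includes the rule that sends to nobody, which shows that the theorem by itself gives no delivery guarantee.

Two conditions that the proof does use cannot be dropped from Lemma 2.

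- *Order.* Take messages $m\prec n$ and two peers without neighbors. Peer 1 has pending list $[m]$ and has seen nothing. Peer 2 has nothing pending and has seen list $[n,m]$. Forwarding $m$ changes the abstract seen lists from $([\,],[n])$ to $([m],[n,m])$. No Broadcastnet step does this, since $\mathrm{ins}(m,[n])=[m,n]$.
- *The guard on leaving.* Suppose that peer 1 has seen $m$ and only peer 2 has $m$ pending. If peer 2 could leave, the abstract state would lose a peer and gain a seen message at once. No Broadcastnet step does both.

## 5 Related Work

The closest work is that of Kumar and Manolios [4], which contains the only earlier proof of the theorem known to us. Our comparison rests on their published account, not on the accompanying source files. They relate transition functions through the refinement map, pass to relations by means of witness functions, and build the state $v$ of WFS3 with four further functions. Their published lemma about forwarding assumes that the list of pending messages is unchanged. Their construction of $v$ tests whether a forward changes the abstract state and, if so, rebuilds the successor by a partial broadcast. For the other Floodnet steps it already returns $f(u)$.

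The simplification here is the identity $f(s)=f(u)-m$ together with Lemma 1. We never need to decide whether a hop is the last one, or to compute the resulting pending lists. The only case distinction left for forwarding is whether $m$ occurs in a single Broadcastnet state, and the order of seen lists matters only through (3). Their development has 476 theorems and 10,277 lines. These figures include the models and the detail that machine checking demands, so they cannot be compared directly with the length of a written proof.

The general method is standard. Simulation goes back to Milner [8], and showing that a state map sends steps to steps or stutters is the refinement mapping method studied by Abadi and Lamport [1]. Well-founded simulation is due to Manolios [6]. The idea of a refinement map that discards unfinished work is the commitment approach from pipelined machine verification [5, 7], which [4] applies to messages. In other models, Jeltsch and Díaz [2] relate direct broadcast to broadcast by repeated multicast, and Kumar, von Hippel, Manolios and Nita-Rotaru [3] formalize Gossipsub in ACL2s. Our proof invokes no result from any of these works.

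## 6 Conclusions and Future Work

We proved the refinement theorem for Floodnet and Broadcastnet from two short lemmas. Under the refinement map, forwarding undoes an erasure, production is invisible, and every other step becomes the Broadcastnet step of the same name.

A natural next step is to replay the argument in ACL2s and measure how much of the existing development it replaces. Another is to strengthen the specification so that it constrains who receives a partial broadcast. The erasure identity would still hold, and the new work would lie in determining the recipients.

## References

[1] M. Abadi and L. Lamport (1991): *The Existence of Refinement Mappings.* Theoretical Computer Science 82(2), pp. 253–284.

[2] W. Jeltsch and J. Díaz (2022): *Correctness of Broadcast via Multicast: Graphically and Formally.* arXiv:2209.09472.

[3] A. Kumar, M. von Hippel, P. Manolios and C. Nita-Rotaru (2023): *Verification of GossipSub in ACL2s.* ACL2 Workshop 2023. arXiv:2311.08859.

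[4] A. Kumar and P. Manolios (2025): *A Formalization of the Correctness of the Floodsub Protocol.* ACL2 Workshop 2025. arXiv:2507.19013.

[5] P. Manolios (2000): *Correctness of Pipelined Machines.* Formal Methods in Computer-Aided Design (FMCAD).

[6] P. Manolios (2003): *A Compositional Theory of Refinement for Branching Time.* Correct Hardware Design and Verification Methods (CHARME).

[7] P. Manolios and S. K. Srinivasan (2005): *A Computationally Efficient Method Based on Commitment Refinement Maps for Verifying Pipelined Machines.* Formal Methods and Models for Co-Design (MEMOCODE).

[8] R. Milner (1971): *An Algebraic Definition of Simulation Between Programs.* International Joint Conference on Artificial Intelligence (IJCAI).
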